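# Penalized Mirror Subtraction: The Sharp Correction for Finite-Sample False Discovery Rate Control in Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror methods for testing many mediators estimate the number of false discoveries by counting pairs of p-values in reflections of the rejection region. Let $A$ be the count in the two single reflections and $B$ the count in the double reflection. The joint mirror procedure uses $A+1$. It controls the false discovery rate (FDR) in finite samples, but counts doubly null mediators twice. AMDP uses $A-B+1$, which removes the double count but has only an asymptotic guarantee. We ask how much of $B$ can be subtracted without losing exact control. Among estimates $A-B+h(B)$ with $h$ nondecreasing and concave, we prove that the critical penalty at level $\alpha$ is

$$h(B)\sim 4\sqrt{\frac{B\log B}{11+2\alpha+3\alpha^2}}.$$

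In particular, no constant offset works at any level. We also give an explicit penalty of this order that is valid at every level, for every number of mediators and for arbitrarily weak signals. It retains the limiting power of the AMDP threshold.

## 1 Introduction

In high-dimensional mediation analysis, each of $J$ candidate mediators has two p-values, one for its link to the exposure and one for its link to the outcome. A mediator is null if either link is absent. With $\Delta_0$ the set of null mediators and $\widehat\Delta$ the selected set, the aim is to control

$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\widehat\Delta\cap\Delta_0|}{|\widehat\Delta|\vee1}.$$

Dai et al. [4] and Liu et al. [14] gained power by estimating the proportions of the three kinds of nulls. Ding and Zhu [6] proposed AMDP, which ranks mediators by an estimated local FDR and sets its threshold by reflection. For a region $S\subset(0,1/2)^2$, let $R$ count the pairs in $S$. Let $A$ count the pairs in its two images under $p\mapsto1-p$ in one coordinate, and $B$ those in its image under both reflections. AMDP selects the largest candidate region with $A-B+1\le\alpha R$. More recently, Liu and Lin [13] established minimax properties of another alternating sum of counts. The FDR guarantees in both papers are asymptotic. The same subtraction is standard in cross-linking mass spectrometry, where decoy–decoy matches are subtracted from target–decoy matches [16].

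Finite-sample guarantees are available for methods that do not subtract. Examples are the replicability procedures of Bogomolov and Heller [3] and the joint mirror (JM) procedure of Deng et al. [5], which uses $A+1\le\alpha R$. The offset $1$ comes from the knockoff filter [1], and Rajchert and Keich [15] studied its necessity there. A doubly null mediator contributes twice as much to the mean of $A$ as to the mean of $R$. JM can therefore overestimate the number of false discoveries by a factor of two, which may cost all of its power.

In this paper, we determine how far one can move from JM toward AMDP while keeping $\mathrm{FDR}\le\alpha$ exactly. The contributions are as follows.

- We give a random-walk criterion for a penalty to be valid at all levels. It yields explicit rules, and the argument extends to any number of p-values per hypothesis.
- We find the order and the leading constant of the smallest valid concave penalty.
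- We show that the resulting rules have the limiting power of the AMDP threshold. Their power can tend to one where JM, with the same ranking, has power tending to zero.

Section 2 states the procedure and the results. Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Penalized mirror subtraction: a procedure with exact FDR control

Let $p_j=(p_{1j},p_{2j})$ be the p-values of mediator $j$. Write $q_j=(q_{1j},q_{2j})$ for the folded pair, where $q_{kj}=\min(p_{kj},1-p_{kj})$.

**Assumption 1.** *The $2J$ p-values are independent. Each has a density $f$, which may differ between p-values, with $f(u)\ge f(1-u)$ for $u<1/2$. For $j\in\Delta_0$, at least one of $p_{1j},p_{2j}$ is uniform.*

**Assumption 2.** *The ranking is a function of the folded pairs and of side information independent of the p-values.*

The density condition holds for two-sided z-tests at every effect size. We do not require non-null p-values to avoid $[1/2,1]$, as [6] does in the limit. Assumption 2 allows a fixed ranking, a score fitted to the folded pairs, or a score fitted to held-out pairs.

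Index the mediators in ranked order. Give mediator $j$ the label $X_j=\mathsf R$, $\mathsf A$ or $\mathsf B$ according as zero, one or two of its p-values exceed $1/2$. Let $R_t,A_t,B_t$ count these labels among the first $t$ mediators.

> **Algorithm 1.** Inputs: a level $\alpha\in(0,1)$, a penalty $h:\{0,1,\dots\}\to[0,\infty)$ and a floor $c_0\ge0$.
>
> 1. Rank and label the mediators.
> 2. Compute $\widehat V_t=\max\{A_t-B_t+h(B_t),\,c_0\}$ for $1\le t\le J$.
> 3. Set $\tau=\max\{t:\widehat V_t\le\alpha R_t\}$, with $\max\emptyset=0$.
> 4. Select $\{j\le\tau:X_j=\mathsf R\}$.

With $c_0=0$, the choice $h\equiv1$ gives the AMDP threshold and $h(b)=b+1$ gives the JM threshold. We call $(h,c_0)$ *valid at level $\alpha$* if $\mathrm{FDR}\le\alpha$ for every $J$ whenever Assumptions 1–2 hold.

### 2.1 Penalties valid at every level

Let $G_1,G_2,\dots$ be independent, with $\mathbb P(G_i=k)=\frac13(\frac23)^k$ for $k\ge0$. Put $S_b=(G_1+\dots+G_b)/2$.

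**Theorem 1.** *Assume that*

*(i) $b-h(b)$ is nondecreasing;*

*(ii) $\mathbb E\sup_{b\ge0}\{b-h(b)-S_b\}\le-1$.*

*Then $(h,h(0))$ is valid at every level.*

**Corollary 1.** *With $c_0=h(0)$, each of the following penalties is valid at every level:*

$$h(b)=\frac{b+3}2,\qquad h(b)=1+\varepsilon b+\frac3{4\varepsilon}\quad(0<\varepsilon\le1),$$

$$h_\star(b)=2+\min_{k=0,1,2,\dots}\{2^{-k}b+k2^k\}.\tag{1}$$

The penalty $h_\star$ has no tuning parameter. It is nondecreasing and concave, and $h_\star(b)\le b+2$. Taking $2^k$ of order $\sqrt{b/\log b}$ shows that $h_\star(b)=O(\sqrt{b\log b})$.

Suppose more generally that each hypothesis has $K$ p-values and is null when at least one component is null. Use the label $\mathsf R$, $\mathsf A$ or $\mathsf B$ according as the number of p-values above $1/2$ is zero, odd, or positive and even.

**Corollary 2.** *Under Assumptions 1–2 for all $KJ$ p-values, Algorithm 1 with $c_0=2$ and $h(b)=2+\min_{k\ge0}\{2^{-k}b+\frac32k2^k\}$ controls the FDR for every $K$ and every level.*

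### 2.2 The sharp penalty

Our main result identifies the critical constant

$$\kappa_\alpha=\frac4{\sqrt{11+2\alpha+3\alpha^2}}.$$

**Theorem 2.** *Fix $\alpha\in(0,1)$.*

*(a) If $h$ is nondecreasing and concave, and $(h,c_0)$ is valid at level $\alpha$ for some $c_0$, then*

$$\liminf_{b\to\infty}\frac{h(b)}{\sqrt{b\log b}}\ge\kappa_\alpha.$$

*(b) For every $\kappa>\kappa_\alpha$ and all sufficiently large $c$, depending only on $\alpha$ and $\kappa$, the concave penalty $h(b)=\kappa\sqrt{(b+c)\log(b+c)}$ with $c_0=0$ is valid at level $\alpha$.*

Part (a) excludes every constant offset. It also excludes penalties of order $\sqrt b$ or $\sqrt{b\log\log b}$, which a variance calculation or the law of the iterated logarithm might suggest.

**Remark 1.** The logarithm has an informal explanation. Suppose the rule usually stops at a large region with no doubly null mediators. There its FDR can be within about $1/b$ of $\alpha$. A larger region, with $B\approx b$, is selected only after a fluctuation of $x$ standard deviations. On that event, $A-B$ underestimates the false discoveries by about $\kappa_\alpha x\sqrt b$. This adds roughly $e^{-x^2/2}\{\kappa_\alpha x\sqrt b-h(b)\}/b$ to the FDR, which matters until $x\approx\sqrt{\log b}$. A switch between two thresholds also drives counterexamples of Lim [12] for weighted conformal p-values.

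JM allows the ranking to inspect all pairs labelled $\mathsf B$. That freedom is incompatible with subtracting them.

**Proposition 1.** *Suppose $h(b_0)<b_0$ for some $b_0$. If the ranking may also depend on which mediators have label $\mathsf B$, then for every $\alpha$ and $c_0$ there is an instance satisfying Assumption 1 with $\mathrm{FDR}>\alpha$.*

### 2.3 Asymptotic power

Consider the four-group model of [6]. The states of the two links are drawn independently across mediators, the pairs $p_j$ are identically distributed, and Assumption 1 holds given the states. The local FDR is $\mathrm{fdr}(p)=\mathbb P(1\in\Delta_0\mid p_1=p)$.

Let $\Lambda$ be a score such that $\Lambda(q_1)$ has a continuous distribution function $G$. For $x\in[0,1]$, let $\bar R(x)$, $\bar A(x)$ and $\bar B(x)$ be the probabilities that a mediator has $G(\Lambda(q))\le x$ and carries the corresponding label.

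**Theorem 3.** *Assume that*

*(i) the mediators are ranked by increasing $\widehat\Lambda(q_j)$, where $J^{-1}\sum_j|\widehat\Lambda(q_j)-\Lambda(q_j)|\xrightarrow{P}0$;*

*(ii) for some $x^\star\in(0,1)$, the function $\bar A-\bar B-\alpha\bar R$ is positive on $(x^\star,1]$ and negative at points arbitrarily close to $x^\star$;*

*(iii) $h(b)=o(b)$.*

*Then $\tau/J\xrightarrow{P}x^\star$, so the selection differs from that of the AMDP threshold in $o_P(J)$ mediators.*

*If non-null p-values lie below $1/2$ almost surely, then $\mathrm{FDP}\xrightarrow{P}\alpha$. If also $\Lambda=\mathrm{fdr}$, the power converges to the largest power of any region $S$ with $\mathbb P(1\in\Delta_0\mid p_1\in S)\le\alpha$.*

**Remark 2.** The proofs use several established devices. The reduction to fair coins follows Lei and Fithian [11], and the leave-one-out step follows Barber et al. [2]. The minimum of linear boundaries in (1) is a form of stitching [10]. The additional difficulty here is that the negative count leaves an error term whose weight depends on the selected threshold. We bound that term by a correlation inequality, and obtain the sharp constant by isolating the part of it that the threshold can detect.

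## 3 Examples

The following examples are exact calculations.

**Example 1.** The table compares the amounts added to $A-B$.

| $B$ | 0 | 10 | 100 | 1,000 | 10,000 |
|---|---|---|---|---|---|
| JM (valid) | 1 | 11 | 101 | 1,001 | 10,001 |
| $h_\star$ (valid) | 2 | 9 | 35 | 128.5 | 474.5 |
| AMDP threshold (not valid) | 1 | 1 | 1 | 1 | 1 |

**Example 2.** Let $\alpha=0.1$. A mediator is doubly null with probability $0.9$. Otherwise it is non-null, and its two p-values are uniform on $(0,0.1)$. Rank by $\max(q_{1j},q_{2j})$. For the region $(0,u]^2$, the three probabilities are

$$\bar R=0.9u^2+0.1\min(100u^2,1),\qquad \bar A=1.8u^2,\qquad \bar B=0.9u^2.$$

Since $\bar A/\bar R\ge18/109>0.1$ for every $u$, the power of JM with this ranking tends to zero. On the other hand, $(\bar A-\bar B)/\bar R\le0.1$ exactly when $u\le1/9$. By Corollary 1 and Theorem 3, the rule using $h_\star$ has $\mathrm{FDR}\le0.1$ for every $J$, and its power tends to one.

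## 4 Discussion

All but a term of order $\sqrt{B\log B}$ of the doubly reflected count can be subtracted under exact FDR control, and $\kappa_\alpha$ is the critical leading constant. The results also apply to the cross-linking estimate of [16] in the idealized model where, given the ranking, each incorrectly matched peptide is independently a target or a decoy with equal probability. That is the model of Lemma 1 below.

**Limitation.** Theorem 2 is sharp within Algorithm 1 with concave penalties. Its lower bound uses the bounded offset at $B=0$, so it does not cover penalties that grow with $A$, or other stopping rules. We have not evaluated the constant $c$ in Theorem 2(b), so (1) is the rule for practical use. JM is valid under weaker conditions than ours: it allows conservative nulls, arbitrary alternatives, some dependence within pairs, and interactive rankings.

# Appendix

## A Proofs

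We use two standard inequalities.

- *Harris's inequality* [7, 8]. If $f$ is nondecreasing and $g$ is nonincreasing in each of finitely many independent variables with values in finite ordered sets, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$.
- *Hoeffding's inequality* [9]. For $n$ independent centered variables, each confined to an interval of length $d$, the probability that some partial sum exceeds $x>0$ is at most $\exp\{-2x^2/(nd^2)\}$.

### A.1 An exact formula for the FDR

A *list* is a fixed sequence of types in $\{0,1,2\}$, with independent labels distributed as follows. Types 1 and 2 are null.

| Type | $\mathsf R$ | $\mathsf A$ | $\mathsf B$ |
|---|---|---|---|
| 0 | 1 | 0 | 0 |
| 1 | 1/2 | 1/2 | 0 |
| 2 | 1/4 | 1/2 | 1/4 |

**Lemma 1.** *A pair $(h,c_0)$ is valid at level $\alpha$ if and only if $\mathrm{FDR}\le\alpha$ for every list.*

*Proof.* Condition on the folded pairs and the side information, which fixes the ranking. The indicators $\mathbf 1\{p_{kj}<1/2\}$ are then independent. Their success probabilities satisfy $\pi_{kj}\ge1/2$, with equality for uniform p-values.

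Generate each indicator by forcing a success with probability $2\pi_{kj}-1$ and otherwise tossing a fair coin. Condition also on which indicators are forced, and let the type of a mediator be its number of coins. Every true null has type 1 or 2. Declaring all mediators of these types null can only increase the FDP.

Conversely, every list is realized by a fixed ranking and p-values uniform on $(0,1)$ or $(0,1/2)$. $\square$

For a list, let $\Gamma_t$ be half the number of type-2 indices $j\le t$ with label $\mathsf A$. Put

$$Z_t=A_t-B_t-\alpha R_t,\qquad M_t=B_t-\Gamma_t.$$

Call $t\in\{1,\dots,J\}$ *admissible* if

$$Z_t+h(B_t)\le1+\alpha\quad\text{and}\quad c_0\le\alpha(R_t+1).\tag{A.1}$$

This is the condition of Algorithm 1 at the counts $(R_t+1,A_t-1,B_t)$. Let $\sigma$ be the last admissible time, or $0$ if there is none.

**Lemma 2.** *For every list, $\mathrm{FDR}=\alpha+\mathbb E\Delta$, where*

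$$\Delta=\frac{A_\sigma-\Gamma_\sigma}{R_\sigma+1}-\alpha=\frac{Z_\sigma+M_\sigma-\alpha}{R_\sigma+1}\ge-\alpha.\tag{A.2}$$

*Proof.* Let $\psi_j$ be the value of $\mathbf 1\{j\le\tau\}/(R_\tau\vee1)$ after $X_j$ is replaced by $\mathsf R$. It is independent of $X_j$.

Put $\gamma_j=0$ for type 1 and $\gamma_j=1/2$ for type 2. Then $\mathbb P(X_j=\mathsf R)=(1-\gamma_j)\mathbb P(X_j=\mathsf A)$ for each null $j$, so

$$\mathrm{FDR}=\sum_{j\text{ null}}\mathbb P(X_j=\mathsf R)\,\mathbb E\psi_j=\mathbb E\sum_{j\text{ null}}(1-\gamma_j)\mathbf 1\{X_j=\mathsf A\}\psi_j.$$

If $X_j=\mathsf A$, the replacement gives the counts $(R_t+1,A_t-1,B_t)$ at all $t\ge j$. Hence $\psi_j=\mathbf 1\{j\le\sigma\}/(R_\sigma+1)$. Summing over $j$ proves the formula. $\square$

### A.2 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Define

$$Y=\max_{0\le t\le J}\{M_t-h(B_t)\},\qquad \omega=\frac1{\max\{R_\sigma+1,\ h(0)/\alpha\}}.$$

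We claim that $\Delta\le(Y+1)\omega$. If $\sigma\ge1$, this follows from (A.1) and (A.2). If $\sigma=0$, then $\Delta=-\alpha\le-h(0)\omega\le(Y+1)\omega$.

Condition on the set of indices labelled $\mathsf R$. The sequence $(R_t)$ is now fixed. The remaining type-1 labels are $\mathsf A$, and the remaining type-2 labels are independently $\mathsf B$ with probability $1/3$ and $\mathsf A$ otherwise.

By (i), changing an $\mathsf A$ to $\mathsf B$ cannot decrease $Y$ or $\sigma$, and so cannot increase $\omega$. Harris's inequality gives, conditionally,

$$\mathbb E[(Y+1)\omega]\le(\mathbb EY+1)\,\mathbb E\omega.$$

Extend the remaining type-2 labels to an infinite independent sequence. Half the number of $\mathsf A$'s before the $b$-th $\mathsf B$ is a copy of the process $S_b$, and $\Gamma_t\ge S_{B_t}$. By (ii), the conditional mean of $Y$ is at most $-1$. Thus $\mathbb E\Delta\le0$. $\square$

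*Proof of Corollary 1.* Condition (i) holds for all three penalties.

The variable $\sup_b(b-2S_b)$ is the maximum of a simple random walk with upward probability $1/3$. Its mean is $\sum_{k\ge1}2^{-k}=1$, which gives (ii) for the first penalty.

Next, $\log\mathbb Ee^{-\nu S_1}=-\log(3-2e^{-\nu/2})$. This function has derivative $-1$ at zero and second derivative at most $3/2$ on $[0,\infty)$. It is therefore at most $-\nu+3\nu^2/4$. With $\nu=4\varepsilon/3$, the process $\exp[\nu\{(1-\varepsilon)b-S_b\}]$ is a supermartingale. Its maximal inequality shows that $Y_\varepsilon=\sup_b\{(1-\varepsilon)b-S_b\}$ satisfies, for $x\ge0$,

$$\mathbb P(Y_\varepsilon>x)\le e^{-4\varepsilon x/3},\qquad \mathbb E(Y_\varepsilon-x)_+\le\frac3{4\varepsilon}e^{-4\varepsilon x/3}.$$

Taking $x=0$ settles the second penalty. For the third,

$$\mathbb E\sup_b\{b-h_\star(b)-S_b\}\le-2+\sum_{k\ge1}\mathbb E(Y_{2^{-k}}-k2^k)_+\le-2+\frac34\sum_{k\ge1}(2e^{-4/3})^k<-1.\qquad\square$$

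*Proof of Corollary 2.* The reduction in Lemma 1 now gives types $d=0,\dots,K$. For $d\ge1$, the labels $\mathsf R,\mathsf A,\mathsf B$ have probabilities $(1-\gamma)/2$, $1/2$ and $\gamma/2$, where $\gamma=1-2^{1-d}$.

Set $\Gamma_t=\sum_{j\le t:\,X_j=\mathsf A}\gamma_j$. Lemma 2 and the Harris step apply unchanged. It remains to bound $\mathbb EY$ given the indices labelled $\mathsf R$.

For $\gamma,\varepsilon\in[0,1]$,

$$\gamma e^{\varepsilon(1-\varepsilon)}+e^{-\varepsilon\gamma}\le1+\gamma.$$

By convexity in $\gamma$, it suffices to check $\gamma=1$. That case holds because $\log(2-e^{-\varepsilon})$ vanishes at zero, has slope $1$ there, and has second derivative at least $-2$.

Consequently $\exp[\varepsilon\{(1-\varepsilon)B_t-\Gamma_t\}]$ is a conditional supermartingale. The preceding calculation gives $\mathbb EY\le-2+\sum_{k\ge1}(2e^{-3/2})^k<-1$. $\square$

### A.3 Proof of Theorem 2

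#### A.3.1 The fluctuations of doubly null labels

For a large integer $m$, write

$$y=\sqrt{\log m},\qquad \ell=\tfrac12\sqrt m\,y,\qquad s=1/\kappa_\alpha,\qquad \rho=\sqrt{3/2-\kappa_\alpha^2}>0.$$

Let $\tilde R,\tilde A,\tilde B$ count the labels of $m$ indices of type 2. Define $U$ and $W$ by

$$\tilde A-\tilde B-\alpha\tilde R=\frac{(1-\alpha)m}4-s\sqrt m\,U,\qquad \tilde B-\frac{\tilde A}2=\frac{\sqrt m}2(\kappa_\alpha U+\rho W).\tag{A.3}$$

Per index, the two left sides have variances $(11+2\alpha+3\alpha^2)/16=s^2$ and $3/8$, and covariance $-1/2$. Hence $(U,W)$ is centered with identity covariance.

**Lemma 3.** *Fix $L>0$. Uniformly over axis-parallel rectangles $H\subset[-Ly,Ly]^2$ with sides at least $(\log m)/\sqrt m$,*

$$\mathbb P\{(U,W)\in H\}\asymp\iint_He^{-(u^2+w^2)/2}\,du\,dw.$$

*If $L$ is large enough, then $\mathbb P(|U|\vee|W|>Ly)=O(m^{-2})$.*

*Proof.* The attainable points in the square form a translate of a fixed lattice scaled by $m^{-1/2}$. By Stirling's formula for the multinomial law, each has probability of order $m^{-1}e^{-(u^2+w^2)/2}$. The cubic remainder in the exponent is $O(y^3/\sqrt m)$.

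Cut $H$ into rectangles with sides between $(\log m)/\sqrt m$ and twice that length. On each piece, the Gaussian density varies by a factor $1+o(1)$, and the number of lattice points is of order $m$ times the area. Summing proves the first claim. The second is Hoeffding's inequality. $\square$

#### A.3.2 Proof of part (a)

Suppose $h(b)\le\kappa\sqrt{b\log b}$ for infinitely many $b$, where $0<\kappa<\kappa_\alpha$. Let $m=4b\to\infty$ along these values, so that $h(b)\le\kappa\ell$. Fix

$$\lambda\in(\kappa/\kappa_\alpha,1),\qquad 0<\eta<(1-\lambda^2)/2.$$

**The list.** Take four consecutive blocks:

1. $n_0=\lceil m^{1-\eta}\rceil$ indices of type 0;
2. $n_1=\lceil4n_0/(1-\alpha)\rceil$ indices of type 1;
3. $m$ indices of type 2;
4. $n_2$ indices of type 0, with $n_2$ chosen so that $|\mathbb EZ_J+h(b)-s\sqrt m\,\lambda y|\le1$.

At the end of the third block, $\mathbb EZ_t$ is positive and of order $m$. Each further index lowers it by $\alpha$. Thus $n_2$ exists, and $n_2$, $R_J$ and $J$ are all of order $m$. For large $m$, time $n_0$ is admissible, and the floor condition holds at all later times.

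Let $E_0$ be the event that

- no time in $[n_0+n_1,\,n_0+n_1+m]$ is admissible;
- $|Z_{n_0+n_1}-\mathbb EZ_{n_0+n_1}|\le\sqrt m$;
- $|U|\vee|W|\le Ly$.

For $0\le i\le m$ we have $\mathbb EZ_{n_0+n_1+i}\ge n_0+(1-\alpha)i/4$, whereas admissibility requires $Z_t\le2$. Hoeffding's inequality and a union bound give $\mathbb P(E_0^c)=O(m^{-2})$ for large $L$.

The quantity $Z_t+h(B_t)$ decreases along the last block. So on $E_0$, either $n_0\le\sigma<n_0+n_1$ or $\sigma=J$.

**Stopping in the second block.** Here $M_\sigma=0$ and $B_{\sigma+1}=0$. Since $\sigma+1$ is not admissible, $Z_\sigma+1+h(0)>1+\alpha$. Therefore

$$\Delta\ge-h(0)/n_0.\tag{A.4}$$

**Stopping at the end.** By concavity, the increments of $h$ beyond $b/2$ are at most $2h(b)/b$. Hence $h(B_J)=h(b)+O(\log m)$ on $E_0$, and

$$Z_J+h(B_J)=s\sqrt m(\lambda y-U)+O(\sqrt m).$$

For some constant $C$, it follows that on $E_0$

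$$U\ge\lambda y+C\ \Longrightarrow\ \sigma=J\ \Longrightarrow\ U\ge\lambda y-C.$$

On $E_0\cap\{\sigma=J\}$, equations (A.2) and (A.3) give

$$(R_J+1)\Delta=s\sqrt m(\lambda y-U)+\frac{\sqrt m}2(\kappa_\alpha U+\rho W)-h(b)+O(\sqrt m).\tag{A.5}$$

Since $\lambda\kappa_\alpha>\kappa$, we can fix a small $\delta>0$ with the following property. On the part of this event where $U\le(\lambda+\delta)y$ and $|W|\le\delta y$, the right side of (A.5) is at least a positive constant times $\ell$. By Lemma 3, this part has probability at least $m^{-\lambda^2/2-o(1)}$.

On the remaining part, $U^2+W^2\ge(\lambda^2+\delta^2-o(1))y^2$. Its probability is therefore at most $m^{-(\lambda^2+\delta^2)/2+o(1)}$, and $|\Delta|=O(\ell/m)$ there.

Combining these bounds with (A.4) and $\Delta\ge-\alpha$ gives

$$\mathbb E\Delta\ge m^{-(1+\lambda^2)/2-o(1)}-m^{-(1+\lambda^2+\delta^2)/2+o(1)}-h(0)m^{-1+\eta}-O(m^{-2}).$$

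The first term dominates because $(1+\lambda^2)/2<1-\eta$. Thus $\mathrm{FDR}>\alpha$ for large $m$. $\square$

#### A.3.3 Proof of part (b)

Fix $\kappa_1\in(\kappa_\alpha,\kappa)$. Choose $\varepsilon\in(0,1)$ so small that

$$\kappa_\alpha(1+\varepsilon)+\rho\varepsilon+\varepsilon-\kappa_1(1-\varepsilon)\le-\varepsilon.\tag{A.6}$$

Let $\phi(b)=\sqrt{b\log b}$ with $\phi(0)=0$, and put $c'=(\kappa-\kappa_1)\phi(c)$. Regard $h$ as a function of a real argument. For large $c$ we have $c'\ge2$ and

$$h(B_t)\ge c'+\kappa_1\phi(B_t),\qquad 0\le h'\le1-\alpha,\qquad h'(b)\le\kappa\sqrt{(\log b)/b}\quad(b\ge3).\tag{A.7}$$

All constants below are independent of $c$ and of the list. Define

$$D_t=M_t-\kappa_1\phi(B_t),\qquad \omega=\frac1{\max\{R_\sigma+B_\sigma+2,\ c'\}}.$$

If $\sigma\ge1$, admissibility implies $R_\sigma+B_\sigma+2\ge h(B_\sigma)\ge c'$. In that case,

$$\omega=\frac1{R_\sigma+B_\sigma+2},\qquad \Delta\le\frac{D_\sigma-(c'-1)}{R_\sigma+1}.\tag{A.8}$$

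Order the labels by $\mathsf A<\mathsf R<\mathsf B$. Raising a label cannot increase $Z_t+h(B_t)$, because $h'\le1-\alpha$. Nor can it decrease $R_t+B_t$. Hence $\omega$ is nonincreasing in every label.

Let $N_t$ be the number of type-2 indices up to $t$. We bound the contribution of $D_\sigma$ over one range of $N_\sigma$ at a time.

**Lemma 4.** *There is a constant $m_0$ such that, for $m\ge m_0$ and $I=\{t:m\le N_t<m+\lceil m/\log m\rceil\}$,*

$$\mathbb E\Big[\frac{D_\sigma}{R_\sigma+1};\ \sigma\in I\Big]\le m^{-\varepsilon^2/4}\,\mathbb E\omega.$$

*Proof.* Assume $I$ is nonempty and let $T=\min I$. Apply the notation of (A.3) to the first $m$ type-2 indices, so that $M_T=\tilde B-\tilde A/2$.

**Step 1: monotone exceptional events.** Put

$$E_1=\{\tilde B>m/4+4\ell\}\cup\{\tilde A<m/2-4\ell\}\cup\Big\{\max_{t\in I}(M_t-M_T)>\varepsilon\ell\Big\},$$

$$E_2=\{U>(1+\varepsilon)y\}.$$

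Both events are increasing in the labels. Hoeffding's inequality gives $\mathbb P(E_1)=O(m^{-8})$, and Lemma 3 gives $\mathbb P(E_2)=O(m^{-1/2-\varepsilon})$. By Harris's inequality,

$$\mathbb E[\omega;E_1]\le Cm^{-8}\,\mathbb E\omega,\qquad \mathbb E[\omega;E_2]\le Cm^{-1/2-\varepsilon}\,\mathbb E\omega.\tag{A.9}$$

**Step 2: a pointwise bound.** Suppose $\sigma\in I$. Then $D_\sigma\le B_\sigma\le2m$, so (A.8) gives $D_\sigma/(R_\sigma+1)\le Cm^2\omega$.

Suppose also that $E_1$ fails. If $M_T<-2\ell$, then $D_\sigma\le M_\sigma\le-\varepsilon\ell$.

If instead $M_T\ge-2\ell$, the inequalities defining $E_1^c$ force both $|\tilde A-m/2|$ and $|\tilde B-m/4|$ to be at most $12\ell$. Thus $|U|\vee|W|\le Ly$ for a constant $L\ge2$. For large $m$ we also have

$$R_\sigma\ge m/5,\qquad M_\sigma\le7\ell,\qquad \phi(B_\sigma)\ge(1-\varepsilon)\ell.$$

In particular, $D_\sigma/(R_\sigma+1)\le C\ell\omega$. If moreover $E_2$ fails and $W\le\varepsilon y$, then (A.3) and (A.6) give $D_\sigma\le-\varepsilon\ell$.

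Let $F=\{|U|\le Ly,\ \varepsilon y<W\le Ly\}$. We have shown that on $\{\sigma\in I\}$,

$$\frac{D_\sigma}{R_\sigma+1}\le\omega\big(-\varepsilon\ell+Cm^2\mathbf 1_{E_1}+C\ell\mathbf 1_{E_2}+C\ell\mathbf 1_F\big).\tag{A.10}$$

**Step 3: the threshold is nearly independent of $W$.** Condition on all labels except those of the first $m$ type-2 indices, and write $\mathbb P'$ for the conditional law. Let $R'_t,B'_t,Z'_t$ be the contributions of the conditioned labels. For $t\ge T$, define the now deterministic numbers

$$u_t=\frac{Z'_t+(1-\alpha)m/4+h(B'_t+m/4)-1-\alpha}{s\sqrt m}.$$

On $Q=\{|U|\vee|W|\le(L+1)y\}$, the last bound in (A.7) gives, uniformly in $t\ge T$,

$$Z_t+h(B_t)-1-\alpha=s\sqrt m(u_t-U)+O(\log m).$$

Put $\xi=C_1(\log m)/\sqrt m$ with $C_1\ge1$ large. On $Q$, time $t$ is admissible if $U\ge u_t+\xi$, and is not admissible if $U<u_t-\xi$.

Fix $t\in I$. Let $u_-=\min_{T\le i\le t}u_i$ and $u_+=\min_{i>t}u_i$, with $\min\emptyset=\infty$. On $Q$,

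$$u_-+\xi\le U<u_+-\xi\ \Longrightarrow\ T\le\sigma\le t\ \Longrightarrow\ u_--\xi\le U<u_++\xi,\tag{A.11}$$

$$U<u_+-\xi\ \Longrightarrow\ \sigma\le t.\tag{A.12}$$

We claim that

$$\mathbb P'(\sigma\in I,\sigma\le t,F)\le Cm^{-\varepsilon^2/2}\big\{\mathbb P'(\sigma\in I,\sigma\le t,Q)+\xi y\,\mathbb P'(\sigma\le t,Q)\big\}.\tag{A.13}$$

If $[u_--\xi,u_++\xi)\cap[-Ly,Ly]$ is empty, the left side vanishes. Otherwise let $v_1\le v_2$ be its endpoints. By (A.11) and Lemma 3, the left side is at most

$$Cm^{-\varepsilon^2/2}\int_{v_1-\xi}^{v_2}e^{-u^2/2}\,du.$$

If $[v_1+2\xi,v_2-2\xi)$ has length at least $\xi$, remove it from the range of integration. By (A.11) and Lemma 3, the integral over it is at most $C\,\mathbb P'(T\le\sigma\le t,Q)$.

In either case, what remains has length at most $6\xi$. For each $u$ in the remainder, the interval $[u-2\xi-1/y,\,u-2\xi)$ lies below $u_+-\xi$ and within $[-(L+1)y,(L+1)y]$. The Gaussian density on this interval is comparable to its value at $u$. So (A.12) and Lemma 3 give $e^{-u^2/2}\le Cy\,\mathbb P'(\sigma\le t,Q)$.

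This proves (A.13). The inequality persists for $t>\max I$, because only its last term changes, and that term increases.

**Step 4: restoring the weight.** Put

$$\bar\omega_t=\frac1{\max\{R'_{t\vee T}+B'_{t\vee T}+m/2,\ c'\}}\quad(0\le t\le J),\qquad \bar\omega_{J+1}=0.$$

This sequence is nonincreasing and is deterministic under $\mathbb P'$. On $Q$ we have $\omega\ge\bar\omega_\sigma/2$, and also $\omega\le2\bar\omega_\sigma$ if $\sigma\ge T$. Furthermore,

$$\bar\omega_\sigma=\sum_{t=T}^J(\bar\omega_t-\bar\omega_{t+1})\mathbf 1\{\sigma\le t\}.$$

Multiply (A.13) by $\bar\omega_t-\bar\omega_{t+1}$, sum over $t$, and remove the conditioning. This gives

$$\mathbb E[\omega;\sigma\in I,F]\le Cm^{-\varepsilon^2/2}\big\{\mathbb E[\omega;\sigma\in I]+\xi y\,\mathbb E\omega\big\}.$$

Insert this bound and (A.9) into (A.10), noting that $\ell\xi y=O(\log^2m)$. The expectation in the lemma is at most

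$$(-\varepsilon+Cm^{-\varepsilon^2/2})\,\ell\,\mathbb E[\omega;\sigma\in I]+C\big(m^{-6}+m^{-\varepsilon}y+m^{-\varepsilon^2/2}\log^2m\big)\mathbb E\omega.$$

For large $m$, the first term is nonpositive and the second is at most $m^{-\varepsilon^2/4}\mathbb E\omega$. $\square$

*Completion of the proof.* Starting from $m_0$, set $m_{k+1}=m_k+\lceil m_k/\log m_k\rceil$. The corresponding events $\{\sigma\in I\}$ partition $\{N_\sigma\ge m_0\}$. Each interval $[2^i,2^{i+1})$ contains $O(i)$ of the $m_k$, so $C_2=\sum_km_k^{-\varepsilon^2/4}$ is finite.

If $\sigma\ge1$ and $N_\sigma<m_0$, then $D_\sigma\le m_0$. If $\sigma=0$, then $\Delta=-\alpha c'\omega$. For $c'\ge m_0+1$, (A.8) and Lemma 4 therefore give

$$\mathbb E\Delta\le\big\{C_2-\min(\alpha c',\,c'-1-m_0)\big\}\,\mathbb E\omega.$$

Since $c'\to\infty$ as $c\to\infty$, the right side is nonpositive for every list once $c$ is large. Lemmas 1 and 2 complete the proof. $\square$

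### A.4 Proof of Proposition 1

Start with $n_0$ indices of type 0, followed by $b_0$ indices of type 2. Fix $n_0$ so large that time $n_0+b_0$ is always admissible. Add $n$ indices of type 0 and $\lceil4n/(1-\alpha)\rceil$ of type 1. Among these added indices, rank type 1 first if all type-2 labels are $\mathsf B$, and rank type 0 first otherwise.

Condition on the type-2 labels, which fixes the ranking. Let $A^{(1)}_t$ count the type-1 labels $\mathsf A$ up to $t$. The argument of Lemma 2, applied only to type 1, shows that the conditional FDR is at least $\mathbb E[A^{(1)}_\sigma/(R_\sigma+1)]$.

Hoeffding's inequality gives $\mathbb P(\sigma=J)\to0$ as $n\to\infty$. When $\sigma<J$, time $\sigma+1$ is not admissible, so

$$A_\sigma-\alpha(R_\sigma+1)>B_\sigma-h(B_\sigma).\tag{A.14}$$

If some type-2 label differs from $\mathsf B$, then $R_\sigma\ge n$. By (A.14), the conditional FDR is at least $\alpha-o(1)$.

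If all type-2 labels are $\mathsf B$, then $A^{(1)}_\sigma=A_\sigma$, and the right side of (A.14) is the positive constant $b_0-h(b_0)$. On $\{\sigma<J\}$, the time $\sigma$ is bounded by the last visit of a random walk with positive drift below a fixed level. That time is almost surely finite and does not depend on $n$. Hence the conditional FDR is at least $\alpha+\delta-o(1)$ for some $\delta>0$.

Averaging gives $\mathrm{FDR}\ge\alpha+4^{-b_0}\delta-o(1)$, which exceeds $\alpha$ for large $n$. $\square$

### A.5 Proof of Theorem 3

For each $\eta>0$, condition (i) shows that only $o_P(J)$ scores have error above $\eta$. Since $G$ is uniformly continuous, the Glivenko–Cantelli theorem implies that the first $\lfloor xJ\rfloor$ ranked mediators differ from $\{j:G(\Lambda(q_j))\le x\}$ in $o_P(J)$ elements, uniformly in $x$. Applying that theorem to each label gives

$$J^{-1}(R,A,B)_{\lfloor xJ\rfloor}\longrightarrow(\bar R,\bar A,\bar B)(x)$$

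uniformly in probability. By (iii), $\max_{b\le J}h(b)=o(J)$.

The continuous function $\bar A-\bar B-\alpha\bar R$ is bounded away from zero on $[x^\star+\eta,1]$ and is negative at some $x>x^\star-\eta$. Assumption 1 gives $\bar A\ge\bar B$, so $\bar R(x)>0$ at that point and the floor condition holds there with probability tending to one. Thus $\tau/J\xrightarrow{P}x^\star$. The same argument applies to $h\equiv1$.

Suppose now that non-null p-values lie below $1/2$. Checking the four groups separately shows that $\bar A(x)-\bar B(x)$ is the null part of $\bar R(x)$. By continuity it equals $\alpha\bar R(x^\star)$ at $x^\star$, so $\mathrm{FDP}\xrightarrow{P}\alpha$.

Finally, let $\Lambda=\mathrm{fdr}$. Up to a null set, the limiting region is $S^\star=\{\mathrm{fdr}\le\zeta\}$ for some $\zeta\in(\alpha,1)$, and $\mathbb E[\mathrm{fdr}(p_1)-\alpha;\,p_1\in S^\star]=0$. As in [6, Theorem 1], optimality follows from a Neyman–Pearson argument. The function

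$$(1-\mathrm{fdr})-\frac{1-\zeta}{\zeta-\alpha}(\mathrm{fdr}-\alpha)$$

is nonnegative exactly on $S^\star$. Hence $S^\star$ maximizes $\mathbb E[1-\mathrm{fdr}(p_1);\,p_1\in S]$ among regions with $\mathbb E[\mathrm{fdr}(p_1)-\alpha;\,p_1\in S]\le0$. This objective is proportional to the power of $S$. $\square$
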